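# Confusion and Decidability in Logics for True Concurrency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gutierrez's Trace Fixpoint Logic observes concurrency through two local dualities, one with causality and one with conflict. We ask when its satisfiability problem is decidable over image-finite event structures with a finite alphabet. Without auto-concurrency, the fixpoint-free logic is 2-EXPTIME-complete and has the finite model property, and the fragment for the conflict duality is decidable even with fixpoints. Excluding confusion as well destroys decidability: over finite acyclic free-choice nets without auto-concurrency, Hennessy–Milner logic with either duality is undecidable and has no recursive axiomatisation. Over all systems, with auto-concurrency allowed, each duality alone is decidable without fixpoints, but the two together are not. Our method also shows that Phillips and Ulidowski's logic for hereditary history-preserving bisimilarity is 2-EXPTIME-complete and has the finite model property. Finally, two small free-choice nets show that the dualities do not determine history-preserving bisimilarity, contrary to a theorem and two conjectures of Gutierrez.

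## 1 Introduction

Satisfiability for a modal logic is usually decided by unravelling a model into a tree. In a partial order semantics this is not possible, because independent actions must commute. Witnesses chosen along different interleavings then have to fit together in one system, and it is not clear when they can.

Gutierrez [10] introduced a forward-only logic $\mathbb L_\mu$ for such systems. Its fragment $\mathcal L^c_\mu$ tests whether an action depends on the previous one. Its fragment $\mathcal L^\otimes_\mu$ selects a maximal set of concurrently enabled actions. He studies equivalence and model-checking, but not satisfiability. His results on equivalence use two restrictions that are normally regarded as simplifications. The first forbids *auto-concurrency*. The second also forbids *confusion*, or all but a 'deterministic' form of it, and gives the class $\Xi$.

We ask what these restrictions do to the laws of the two dualities. For which classes of systems can one decide whether a formula has a model?

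Write $\mathsf{ALL}$ for the image-finite event structures and $\mathsf{NAC}$ for those without auto-concurrency. Write $\mathsf{FC}$ for the members of $\mathsf{NAC}$ that are unfoldings of finite acyclic safe free-choice nets. Then $\mathsf{FC}\subseteq\Xi\subseteq\mathsf{NAC}\subseteq\mathsf{ALL}$. Dropping the subscript $\mu$ means dropping fixpoints. The finite alphabet is part of the input, and formulae are measured by their number of distinct subformulae.

**Theorem 1.1 (Classification).** *Satisfiability is as follows, where U means undecidable and 2-EXP means 2-EXPTIME-complete.*

| Systems | $\mathcal L^c$ | $\mathcal L^\otimes$ | $\mathbb L$ | $\mathcal L^c_\mu$ | $\mathcal L^\otimes_\mu$ | $\mathbb L_\mu$ |
|---|---|---|---|---|---|---|
| any class between $\mathsf{FC}$ and $\Xi$ | U | U | U | U | U | U |
| $\mathsf{NAC}$ | 2-EXP | decidable | 2-EXP | U | decidable | U |
| $\mathsf{ALL}$ | 2-EXP | decidable | U | U | U | U |

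*In every decidable fixpoint-free case, a satisfiable formula has a finite model in the class.*

So the two restrictions pull in opposite directions. When confusion is allowed, a witness can be put in conflict with all the events that do not concern it, and the modalities behave like guarded quantifiers. In a $\Xi$-system, concurrency between two enabled events spreads to all enabled events with the same two labels. The modalities then range over a full Cartesian product.

The positive results rest on two constructions. The first glues coloured partial orders of bounded size into a *finite* event structure. It also gives 2-EXPTIME-completeness and finite models for the reverse-modality logics of hereditary history-preserving bisimilarity [14, 17]. The second replaces a model of an $\mathcal L^\otimes_\mu$ formula by a tree of cubes.

Section 2 fixes the systems and logics. Sections 3 and 4 present the two constructions. Section 5 proves the undecidability results and corrects a claim of [10] about local and global causality. Section 6 discusses earlier work, and Section 7 concludes.

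## 2 Preliminaries

In this section we restate the definitions of [10] for event structures. A safe net is identified with its unfolding, and every finite event structure is the unfolding of a finite safe net [15].

### 2.1 Systems

An *event structure* $(E,\preccurlyeq,\sharp,\eta)$ over a finite alphabet $\Sigma$ consists of:

- a partial order $\preccurlyeq$ on $E$ in which each set $[e]=\{f\mid f\preccurlyeq e\}$ is finite;
- an irreflexive symmetric conflict relation $\sharp$ such that $e\,\sharp\,f\preccurlyeq g$ implies $e\,\sharp\,g$;
- a labelling $\eta:E\to\Sigma$.

Two events are *concurrent* if they are neither comparable nor in conflict. *Auto-concurrency* is concurrency between equally labelled events.

A *configuration* is a finite conflict-free down-set. An event $e\notin C$ is *enabled* at $C$ if $C+e=C\cup\{e\}$ is a configuration, and $\mathfrak X(C)$ is the set of such events. A *system* is an event structure in which every $\mathfrak X(C)$ is finite.

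A *trace* at $C$ is a conflict-free subset of $\mathfrak X(C)$. It is *maximal* if no other trace at $C$ contains it. In particular, at a deadlock the empty trace is maximal.

**Definition 2.1 (Confusion).** Let $e_1,e_2\in\mathfrak X(C)$ be concurrent. The triple $(e_1,e_2,e_3)$ is

- a *symmetric confusion* if $e_3\in\mathfrak X(C)$ is in conflict with both $e_1$ and $e_2$;
- an *asymmetric confusion* if $e_3\in\mathfrak X(C+e_1)$, $e_1\prec e_3$ and $e_2\,\sharp\,e_3$.

A confusion is *deterministic* if its three labels differ, or if it is asymmetric and $\eta(e_1)=\eta(e_3)$. The class $\Xi$ consists of the systems in $\mathsf{NAC}$ whose confusions are all deterministic.

A net is *free-choice* if any two actions that share an input place have no other input place. Safe free-choice nets have no confusion, so $\mathsf{FC}\subseteq\Xi$.

### 2.2 Logics

A *process* is a triple $(C,R,e)$. Here $C$ is a configuration, $R$ is either $\mathfrak X(C)$ or a maximal trace at $C$, and $e$ is a maximal event of $C$, or $\epsilon$ if $C$ is empty. By convention $\epsilon\prec f$ for all events $f$. Processes have the following transitions.

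- Each $f\in R$ gives a transition to $(C+f,\mathfrak X(C+f),f)$. Its label is $(\eta(f),c)$ if $e\prec f$, and $(\eta(f),nc)$ otherwise.
- Each maximal trace $M\subseteq R$ at $C$ gives a transition to $(C,M,e)$, with label $\otimes$.

The logic $\mathbb L_\mu$ is the modal mu-calculus over this transition system, with diamonds $\langle a\rangle_c$, $\langle a\rangle_{nc}$ and $\langle\otimes\rangle$. A system is a *model* of a closed formula if the process $(\emptyset,\mathfrak X(\emptyset),\epsilon)$ satisfies it.

Put $\langle a\rangle\phi=\langle a\rangle_c\phi\vee\langle a\rangle_{nc}\phi$. The fragment $\mathcal L^c_\mu$ omits $\langle\otimes\rangle$. The fragment $\mathcal L^\otimes_\mu$ has only the diamonds $\langle a\rangle$ and $\langle\otimes\rangle$. All fragments contain $\mathrm{tt}$ and are closed under Boolean operations.

**Notation 2.2.** For $K\subseteq\Sigma$, let $\langle K\rangle\phi=\bigvee_{a\in K}\langle a\rangle\phi$, with dual $[K]$. Let $\langle\!\langle K\rangle\!\rangle=\langle a_1\rangle\cdots\langle a_r\rangle$ for a fixed enumeration $a_1,\dots,a_r$ of $K$. Some labels $p$ serve as *propositions*, and the formula $p$ then abbreviates $\langle p\rangle\mathrm{tt}$. The phrase "$p$ is unchanged by $a$" stands for $(p\to[a]p)\wedge(\neg p\to[a]\neg p)$.

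### 2.3 Two Ways of Building Systems

Let $U$ be a trace at $C$, and let $W$ be a finite set of fresh labelled events. To *attach $W$ at $(C,U)$*, give each event of $W$ the set $C$ of strict predecessors, and put it in conflict with exactly the old events outside $C\cup U$.

**Lemma 2.3 (Attachment).** *The result is an event structure in which $U\cup W$ is a trace at $C$. If $T$ is a trace at $X$ and $X\cup T$ meets $W$, then $C\subseteq X$ and $X\cup T\subseteq C\cup U\cup W$.*

*Proof.* Conflict remains hereditary because $C\cup U$ is a conflict-free down-set. A configuration that meets $W$ contains $C$ and lies within $C\cup U\cup W$. The events of $T$ are maximal in $X\cup T$ and those of $C$ are not, so $C\subseteq X$. ∎

A single event attached at $(C,\emptyset)$ is a *probe*. It is enabled only at $C$ and is concurrent with nothing. By attaching probes we can make fresh propositions true at any chosen configurations of a system.

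A *join system* is built from finitely many disjoint finite *cells* of minimal events. The events of each cell are pairwise in conflict. There are finitely many further events. Each has a non-empty set of causes, all taken from the cells and at most one from each cell. All other conflicts are inherited.

A join system is the unfolding of a finite acyclic safe free-choice net. Take one marked place for each cell and one unmarked place for each pair $e\prec f$.

## 3 Modal Logics with Finite Models

In this section we decide $\mathbb L$ over $\mathsf{NAC}$ and $\mathcal L^c$ over $\mathsf{ALL}$. The obstacle is image-finiteness. A witness for $\langle a\rangle_{nc}\phi$ is already enabled at an earlier configuration, where it may create new demands. Adding witnesses one at a time can therefore produce infinite branching.

### 3.1 Gluing Local Behaviour

Let $\mathcal B$ be a family of subsets of an event structure $\mathcal E$, each with a *capacity* $c_B\in\mathbb N$. A *numbering* of a configuration $C$ is a family $\chi$ of injections $\chi_B:B\cap C\to\{1,\dots,c_B\}$, one for each $B\in\mathcal B$. The next lemma adapts a device of Hodkinson and Otto [12].

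**Lemma 3.1 (Numbering).** *There is an event structure $\mathcal E^*$ whose configurations correspond to the numbered configurations $(C,\chi)$ of $\mathcal E$. Inclusion corresponds to restriction, and $(C,\chi)$ is isomorphic to $C$ as a labelled poset.*

*Proof.* The events are the pairs $(e,\chi)$ where $\chi$ numbers $[e]$, and their label is $\eta(e)$. Put $(e,\chi)\preccurlyeq(f,\chi')$ if $e\preccurlyeq f$ and $\chi'$ extends $\chi$. Put $(e,\chi)$ and $(f,\chi')$ in conflict unless $[e]\cup[f]$ is a configuration with a numbering that extends both. This relation is irreflexive, symmetric and hereditary.

Each $(C,\chi)$ gives the configuration $\{(e,\chi|_{[e]})\mid e\in C\}$. Conversely, take a configuration of $\mathcal E^*$ and form the union of its underlying events and of its numberings. A conflict, a clash of values or a failure of injectivity would be witnessed by two of its events. So the union is a numbered configuration. The two maps are mutually inverse. ∎

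**Definition 3.2.** Fix a finite set $\Lambda$ of colours. A *mosaic* is a finite labelled poset with a map $\kappa$ from its down-sets to $\Lambda$. An *$n$-family* is a non-empty class of mosaics with at most $n$ elements such that:

- it is closed under isomorphism and under restriction to down-sets;
- all its members give $\emptyset$ the same colour.

If the configurations of an event structure are coloured, each configuration is itself a mosaic.

**Theorem 3.3 (Finite gluing).** *For every $n$-family $\mathcal F$ there is a finite event structure with coloured configurations such that:*

1. *every configuration belongs to $\mathcal F$;*
2. *if $Q\in\mathcal F$ extends the mosaic of a configuration $C$ by one maximal element, then for some $e\in\mathfrak X(C)$ the identity on $C$ extends to an isomorphism of mosaics $Q\cong C+e$.*

*Proof.* We first provide all extensions by a random colouring, and then remove the unwanted configurations by numbering.

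Fix $N>n$ and let $\Omega_0=\emptyset$. Obtain the poset $\Omega_{j+1}$ from $\Omega_j$ by adding an element $(D,a,i)$ for each down-set $D$ of $\Omega_j$ of size $j$, each $a\in\Sigma$ and each $1\le i\le N$. This element has label $a$ and set of strict predecessors $D$.

Let $\Omega=\Omega_n$. Its size is bounded by a polynomial in $N$. Every down-set $D$ of $\Omega$ of size $j<n$ lies in $\Omega_j$, so all the elements $(D,a,i)$ exist.

Give $\emptyset$ its colour in $\mathcal F$. Colour the other down-sets of $\Omega$ of size at most $n$ independently and uniformly at random.

A *request* consists of down-sets $D\subseteq C$ with $|C|<n$, a label $a$, and a colour $\gamma(Y)$ for every down-set $Y$ with $D\subseteq Y\subseteq C$. An element $x=(D,a,i)\notin C$ *meets* the request if $\kappa(Y+x)=\gamma(Y)$ for all these $Y$.

There are at least $N-n$ candidates $x$, and different candidates involve different sets $Y+x$. Hence the request is unmet with probability at most
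$$\bigl(1-|\Lambda|^{-2^n}\bigr)^{N-n}.$$
The number of requests is polynomial in $N$. So for large $N$ some colouring meets them all, and we fix one.

Call a down-set of $\Omega$ *bad* if it has more than $n$ elements or its mosaic is not in $\mathcal F$. Bad sets are non-empty, and a down-set that contains a bad set is bad. Regard $\Omega$ as an event structure without conflict. Apply Lemma 3.1, where $\mathcal B$ is the family of bad sets and $c_B=|B|-1$. Colour $(C,\chi)$ by $\kappa(C)$.

By the pigeonhole principle a bad set has no numbering, which gives (1).

For (2), let $q$ be the new element of $Q$. Consider the request formed by the strict predecessors of $q$, the label of $q$, and $\gamma(Y)=\kappa_Q(Y+q)$. If $x$ meets it, then $C+x\cong Q$, so $C+x$ is not bad. Thus $|B\cap(C+x)|\le c_B$ for every bad $B$, and every numbering of $C$ extends to $C+x$. ∎

### 3.2 Decidability

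We pass through a forward–reverse logic FR, interpreted on configurations:
$$\psi::=\mathrm{tt}\mid \mathsf{occ}_a\mid\neg\psi\mid\psi\wedge\psi\mid\langle a\rangle\psi\mid\langle\bar a\rangle\psi .$$
The atom $\mathsf{occ}_a$ says that the configuration contains an $a$-event. The modality $\langle a\rangle$ adds an enabled $a$-event, and $\langle\bar a\rangle$ removes a maximal one. A model satisfies the formula at $\emptyset$. Apart from the atoms, this is the path logic of Nielsen and Clausen [14], read on configurations.

The *height* of an atom or constant is $0$, and Boolean operations take maxima. For the modalities,
$$\mathrm{ht}(\langle a\rangle\psi)=\mathrm{ht}(\psi)+1,\qquad \mathrm{ht}(\langle\bar a\rangle\psi)=\max(0,\mathrm{ht}(\psi)-1).$$

**Proposition 3.4.** *Let $\psi_0$ be an FR formula with $m$ distinct subformulae and height at most $n$. Its satisfiability over $\mathsf{NAC}$ is decidable in time exponential in a polynomial of $m$, $2^n$ and $|\Sigma|$. If it is satisfiable, it has a finite model in $\mathsf{NAC}$.*

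*Proof.* The colours are the sets of subformulae of $\psi_0$. A subformula $\psi$ is *relevant* at $Y$ if $|Y|+\mathrm{ht}(\psi)\le n$. The truth clause of a relevant formula refers only to formulae that are relevant where they are evaluated.

Call a mosaic with at most $n$ elements *coherent* if the following hold.

- Equally labelled elements are comparable.
- Each $\kappa(Y)$ contains only formulae relevant at $Y$.
- Relevant atomic, Boolean and reverse formulae obey their truth clauses, with membership in $\kappa$ in place of truth.
- If $\langle a\rangle\psi$ is a subformula, $Y$ and $Y+e$ are down-sets with $e\notin Y$, $\eta(e)=a$ and $\psi\in\kappa(Y+e)$, then $\langle a\rangle\psi\in\kappa(Y)$.

Start with all coherent mosaics, up to isomorphism. Repeatedly delete a mosaic $P$ in either of two cases:

- one of its restrictions has been deleted;
- some $\langle a\rangle\psi\in\kappa(P)$ has no surviving *witness*, that is, no extension $Q$ of $P$ by one maximal $a$-element with $\psi\in\kappa(Q)$.

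There are at most $(n+1)|\Sigma|^n2^{n^2}2^{m2^n}$ mosaics, so this takes the stated time. We claim that $\psi_0$ is satisfiable exactly when it belongs to the colour of a surviving empty mosaic.

Given a model, colour each configuration of size at most $n$ by its true relevant subformulae. These mosaics are coherent, and none of them can be the first to be deleted.

Conversely, take a surviving empty mosaic whose colour contains $\psi_0$. The survivors that extend it form an $n$-family, to which we apply Theorem 3.3. Any two concurrent events lie in a common configuration, so the resulting finite system has no auto-concurrency.

By induction, a formula relevant at $C$ is true at $C$ exactly when it lies in $\kappa(C)$. Only $\langle a\rangle\psi$ needs comment. If it is true through an event $e$, then it lies in $\kappa(C)$ by coherence of $C+e$. If it lies in $\kappa(C)$, it has a surviving witness, which is realised by Theorem 3.3(2). ∎

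**Theorem 3.5 (Both dualities).** *Satisfiability of $\mathbb L$ over $\mathsf{NAC}$ is in 2-EXPTIME, and every satisfiable formula has a finite model in $\mathsf{NAC}$.*

*Proof.* Without auto-concurrency, the events of a configuration that carry a given label form a chain. So reverse steps are deterministic.

We define FR formulae $\phi^b$ and $\phi^{b,A}$, for $b\in\Sigma\cup\{\epsilon\}$ and $A\subseteq\Sigma$. When the last event $e$ has label $b$ (with $\eta(\epsilon)=\epsilon$), they will satisfy:

- $(C,\mathfrak X(C),e)\models\phi$ iff $C\models\phi^b$;
- $(C,M,e)\models\phi$ iff $C\cup M\models\phi^{b,A}$, for each maximal trace $M$ at $C$ with label set $A$.

Let $\theta^{nc}_{b,a}$ be $\langle\bar b\rangle\mathrm{tt}$ if $b\in\Sigma\setminus\{a\}$, and $\mathrm{ff}$ otherwise. Let $\theta^c_{b,a}$ be its negation. After an $a$-event $f$ is added to $C$, the formula $\theta^{nc}_{b,a}$ holds exactly when $e\not\prec f$.

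Let $\mathsf{top}_A=\bigwedge_{a\in A}\langle\bar a\rangle\mathrm{tt}$. The translations commute with Boolean operations, and for $\tau\in\{c,nc\}$ we put
$$
\begin{aligned}
(\langle a\rangle_\tau\phi)^{b}&=\langle a\rangle(\theta^\tau_{b,a}\wedge\phi^a),\\
(\langle a\rangle_\tau\phi)^{b,A}&=\langle\!\langle\overline{A\setminus\{a\}}\rangle\!\rangle(\theta^\tau_{b,a}\wedge\phi^a)\quad\text{if }a\in A,\text{ and ff otherwise},\\
(\langle\otimes\rangle\phi)^{b}&=\bigvee_{A\subseteq\Sigma}\langle\!\langle A\rangle\!\rangle\Bigl(\mathsf{top}_A\wedge\bigwedge_{a\notin A}[a]\neg\mathsf{top}_A\wedge\phi^{b,A}\Bigr),\\
(\langle\otimes\rangle\phi)^{b,A}&=\phi^{b,A}.
\end{aligned}
$$

The second line uses a sequence of reverse diamonds, which undoes all of $M$ except its $a$-event.

In the third line, $\mathsf{top}_A$ says that the events just added are all maximal, that is, that they form a trace $M$ at $C$. A further event with a label outside $A$ preserves $\mathsf{top}_A$ exactly when it extends this trace. An event with a label in $A$ cannot extend it. So the middle conjunct says that $M$ is maximal. Correctness now follows by induction.

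Let $d$ be the nesting depth of action modalities in $\phi$. A simultaneous induction gives
$$\mathrm{ht}(\phi^b)\le d+|\Sigma|,\qquad \mathrm{ht}(\phi^{b,A})\le d+|\Sigma|-|A|.$$
The number of distinct subformulae grows by a factor $2^{O(|\Sigma|)}$. Apply Proposition 3.4 to $\phi^\epsilon$. ∎

With auto-concurrency, labels no longer identify events. Phillips and Ulidowski's *event identifier logic* EIL [17], which characterises hereditary history-preserving bisimilarity, uses variables for this purpose. Besides $\mathrm{tt}$ and Boolean operations it has three constructs:

- $\langle x{:}a\rangle\phi$ adds an enabled $a$-event and binds it to $x$;
- $(x{:}a)\phi$ binds $x$ to some $a$-event of the current configuration;
- $\langle\bar x\rangle\phi$ removes the event bound to $x$, which must be maximal and must not be the value of a free variable of $\phi$.

The logic $\mathcal L^c$ embeds into EIL with linear overhead. If $x$ names the last event, translate $\langle a\rangle_{nc}$ by $\langle y{:}a\rangle(\langle\bar x\rangle\mathrm{tt}\wedge\cdots)$, and negate the test for $\langle a\rangle_c$. Then continue with $x$ and $y$ exchanged. The first step needs no test, as it is always causal.

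**Theorem 3.6 (Causality with auto-concurrency).** *Satisfiability over $\mathsf{ALL}$ of closed EIL formulae, and hence of $\mathcal L^c$ formulae, is in 2-EXPTIME. Every satisfiable formula has a finite model.*

*Proof.* Let $n$ be the nesting depth of forward diamonds in $\phi$. Only configurations of size at most $n$ affect its truth. Let $\Sigma'=\Sigma\times\{1,\dots,n\}$. The FR formula
$$\theta=\bigwedge_{j<n}[\Sigma']^j\bigwedge_{b\in\Sigma'}(\mathsf{occ}_b\to[b]\mathrm{ff})$$
says that no such configuration repeats a label of $\Sigma'$.

In a model of $\theta$, an environment can be recorded as a map $\rho$ from the free variables to $\Sigma'$. Translate as follows:
$$
\begin{aligned}
(\langle x{:}a\rangle\psi)_\rho&=\textstyle\bigvee_i\langle(a,i)\rangle\,\psi_{\rho[x:=(a,i)]},\\
((x{:}a)\psi)_\rho&=\textstyle\bigvee_i\bigl(\mathsf{occ}_{(a,i)}\wedge\psi_{\rho[x:=(a,i)]}\bigr),\\
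(\langle\bar x\rangle\psi)_\rho&=\langle\overline{\rho(x)}\rangle\,\psi_\rho .
\end{aligned}
$$
The last translation is replaced by $\mathrm{ff}$ if some free variable of $\psi$ has the value $\rho(x)$. By induction, a model of $\theta$ satisfies $\phi_\emptyset$ exactly when it satisfies $\phi$ after the numbers are erased.

Now let $\mathcal E$ be any model of $\phi$. Apply Lemma 3.1 with $\mathcal B=\{E\}$ and $c_E=n$. Forward and reverse steps of $\mathcal E^*$ project to $\mathcal E$. All reverse steps lift, and so do all forward steps from configurations of size less than $n$. Hence $\mathcal E^*\models\phi$. Adding to each label the number of its event gives a model of $\theta\wedge\phi_\emptyset$ in $\mathsf{NAC}$.

So $\phi$ is satisfiable over $\mathsf{ALL}$ exactly when $\theta\wedge\phi_\emptyset$ is satisfiable over $\mathsf{NAC}$. The latter has height at most $n$ and at most exponentially many distinct subformulae. Proposition 3.4 gives both claims. ∎

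### 3.3 A Matching Lower Bound

The idea is to store a tape of length $2^n$ on the subsets of a set of concurrent events.

**Theorem 3.7 (Hardness).** *Satisfiability of $\mathcal L^c$ is 2-EXPTIME-hard over both $\mathsf{NAC}$ and $\mathsf{ALL}$.*

*Proof.* By [4], it suffices to simulate a fixed alternating Turing machine that always halts and uses a cyclic tape of length $2^n$, where $n$ is polynomial in the input length.

An instantaneous description (ID) is a word over an alphabet $\Gamma$ in which one letter also carries the state. Its *window* at a position is the triple $\omega=(\omega_{-1},\omega_0,\omega_1)$ of letters around that position. Every non-halting ID has two successors, computed letter by letter by maps $f_0,f_1:\Gamma^3\to\Gamma$.

Take labels $K_s=\{x^s_0,\dots,x^s_n\}$ for $s\in\{0,1\}$, and let $K=K_0\cup K_1$. Take propositions $d_x$ for $x\in K$ and $\omega^s$ for $\omega\in\Gamma^3$. Take also propositions $m_{\rm in}$ and $m_{s,j}$, for $s,j\in\{0,1\}$, called *markers*. We abbreviate as follows:

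- $\mathsf{on}_s$ is $d_{x^s_n}$;
- $\mathsf{ad}_s$ is the address with binary digits $d_{x^s_0},\dots,d_{x^s_{n-1}}$;
- $\mathsf{only}_s$ says that $d_x$ holds exactly for $x\in K_s$;
- $\Box\psi$ is $\bigwedge_{i\le 2n+2}[K]^i\psi$.

The formula is $\bigwedge_x\neg d_x\wedge\langle\!\langle K_0\rangle\!\rangle m_{\rm in}\wedge\Box\psi$, where $\psi$ is the conjunction of the following.

1. $[x][y]_c\mathrm{ff}$, for $x,y\in K$.
2. $[x]d_x$ and $d_x\to[x]\mathrm{ff}$; and $d_x$ is unchanged by the other labels in $K$.
3. $\mathsf{on}_s$ implies exactly one $\omega^s$; and each $\omega^s$ is unchanged by the labels in $K_{1-s}$.
4. $\neg m\to[K]\neg m$, for each marker $m$.
5. $m_{\rm in}\wedge\mathsf{on}_0\wedge\omega^0$ implies that $\omega$ is the window of the initial ID at $\mathsf{ad}_0$.
6. $m_{s,j}\wedge\mathsf{on}_0\wedge\mathsf{on}_1\wedge\omega^s\wedge\upsilon^{1-s}$ implies $\mathsf{ad}_s\not\equiv\mathsf{ad}_{1-s}+\delta \pmod{2^n}$, for all windows $\omega,\upsilon$ and all $\delta\in\{-1,0,1\}$ with $\upsilon_\delta\ne f_j(\omega)$.
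7. $\mathsf{on}_s\wedge\omega^s\to\Box(\mathsf{only}_s\to\zeta)$, whenever $\omega_0$ carries a universal, existential or rejecting state. In these three cases $\zeta$ is, respectively, $\bigwedge_j\langle\!\langle K_{1-s}\rangle\!\rangle m_{s,j}$, $\bigvee_j\langle\!\langle K_{1-s}\rangle\!\rangle m_{s,j}$ and $\mathrm{ff}$.

It has polynomially many distinct subformulae.

*From a model to acceptance.* Take any model. By (2), a run with labels in $K$ repeats no label, and the $d_x$ record the labels that have occurred.

By (1), such a run consists of minimal events. Indeed, if this holds for a prefix, then any event of the prefix can be executed last, and so does not cause the next event. Thus every subset of the run is a configuration satisfying $\psi$. By (4), a marker that is true at the end of the run is true at all these subsets.

Say that a configuration $X$ with label set $K_s$ *encodes* an ID if, at each subset satisfying $\mathsf{on}_s$, the true proposition $\omega^s$ names the addressed window of that ID. By (5), the initial ID is encoded.

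Suppose that $X$ encodes a non-halting ID $w$, that $X'$ has label set $K_{1-s}$, and that $X\cup X'$ satisfies $m_{s,j}$. Apply (3) and (6) to the unions of a subset of $X$ with a subset of $X'$. They show that $X'$ encodes the $j$-th successor of $w$.

By (7), applied at the address of the head, no encoded ID is rejecting. Likewise, both successors of an encoded universal ID are encoded, and so is some successor of an encoded existential ID. As all computations halt, the machine accepts.

*From acceptance to a model.* Take a finite accepting computation tree. Give each node $v$ whose depth has parity $s$ a fresh set $X_v$ of minimal events, one for each label in $K_s$. Put two events in conflict unless their nodes are equal or adjacent. A tree has no triangles, so a configuration meets at most two sets $X_v$, of opposite parities.

Attach probes so that:

- $d_x$ holds where the label $x$ has occurred;
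- $\omega^s$ holds where $\mathsf{on}_s$ holds and $\omega$ is the addressed window of the ID of the node owning the $K_s$-events;
- $m_{\rm in}$ holds on the subsets of $X_{\rm root}$;
- $m_{s,j}$ holds on the subsets of $X_u\cup X_v$, whenever $u$ has parity $s$ and $v$ is its $j$-th successor in the tree.

Where $\mathsf{on}_0\wedge\mathsf{on}_1$ holds, the configuration determines an edge of the tree, so (6) is satisfied. The other conditions are immediate. The system is finite and has no auto-concurrency. ∎

The translations of $\mathcal L^c$ into EIL and into FR are polynomial. Hence we also obtain the following.

**Corollary 3.8.** *Satisfiability of EIL over $\mathsf{ALL}$, and of FR over $\mathsf{NAC}$, is 2-EXPTIME-complete. Both have the finite model property.*

## 4 The Trace Modal Mu-Calculus

In this section we treat $\mathcal L^\otimes_\mu$. This logic cannot ask whether an event depends on the previous one, so we may let each new event depend on its entire past. We must still respect maximality: after one event of a trace is executed, the rest of that trace has to be completed to a suitable maximal trace.

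### 4.1 Trees of Cubes

**Definition 4.1.** A *cube tree* is a finitely branching rooted tree with two sets of events $C_v$ and $M_v$ at each node $v$. Both are empty at the root. A child $v$ of $u$ is specified by:

- disjoint sets $B_v,U_v\subseteq M_u$, where $B_v\ne\emptyset$ unless $u$ is the root;
- a finite set $W_v$ of fresh labelled events.

Then $C_v=C_u\cup B_v$ and $M_v=U_v\cup W_v$. The *system of the tree* is obtained by attaching $W_v$ at $(C_v,U_v)$ for all non-root $v$, in breadth-first order.

By Lemma 2.3, the configurations are the sets $C_v\cup Y$ with $Y\subseteq M_v$. Those created at $v$ are the ones that meet $W_v$. The lemma also gives:

(∗) For every trace $T$ at $X$, some node $v$ has $C_v\subseteq X$ and $X\cup T\subseteq C_v\cup M_v$.

A node of depth $j$ has $|C_v|\ge j-1$. So (∗) shows that the system is image-finite.

The last event of a process is irrelevant to $\mathcal L^\otimes_\mu$. We therefore evaluate formulae in a graph $G(\mathcal E)$ whose vertices are the configurations $C$ and the pairs $(C,M)$, where $M$ is a maximal trace at $C$. Its edges are
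$$C\xrightarrow{\eta(e)}C+e,\qquad C\xrightarrow{\otimes}(C,M),\qquad (C,M)\xrightarrow{\otimes}(C,M),\qquad (C,M)\xrightarrow{\eta(f)}C+f,$$
for $e\in\mathfrak X(C)$ and $f\in M$.

**Lemma 4.2 (Unravelling).** *From a closed $\mathcal L^\otimes_\mu$ formula $\phi$ one can compute $r$ with the following property. If $\phi$ has a model $\mathcal E$, then it holds in the system of a cube tree in which each node $v$ has $|W_v|\le r+1$ and at most $|M_v|+r2^{|M_v|}$ children. If $\mathcal E\in\mathsf{NAC}$, then no $M_v$ repeats a label.*

*Proof.* Put $\phi$ in positive normal form. The verifier has a history-free winning strategy in the ordinary mu-calculus game on $G(\mathcal E)$ [5, 19]. At each vertex, this strategy *selects* at most one outgoing edge for each diamond subformula. Select in addition one $\otimes$-edge at every configuration, and one action edge at every $(C,M)$ with $M\neq\emptyset$. Then at most $r$ edges are selected at each vertex, where $r$ is computable from $\phi$.

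It suffices to construct a relation from the vertices of the new graph to those of $G(\mathcal E)$ that relates the initial vertices and has two properties at each related pair:

- *(forth)* every edge from the new vertex is matched by an edge from the old one;
- *(back)* every selected edge from the old vertex is matched by an edge from the new one.

Matching edges have equal labels and related targets. The verifier can then copy her strategy.

*Construction.* Along with the tree we define a map $h$ from new configurations to old ones, with $h(\emptyset)=\emptyset$. For each non-root node $v$ we also define a maximal trace $\hat M_v$ at $h(C_v)$ and a label-preserving injection $g_v:M_v\to\hat M_v$. They satisfy:

- (a) $h(C_v\cup Y)=h(C_v)\cup g_v(Y)$ for all $Y\subseteq M_v$;
- (b) the image of $g_v$ contains the events of all selected action edges at $(h(C_v),\hat M_v)$.

A node $u$ receives children of two kinds.

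*Continuations.* For each $e\in M_u$ there is a child $v$ with $B_v=\{e\}$ and $U_v=M_u\setminus\{e\}$. Let $\hat M_v$ be a maximal trace at $h(C_v)$ that contains $g_u(U_v)$. Let $g_v$ agree with $g_u$ on $U_v$.

*Witnesses.* Let $B\subseteq M_u$ be non-empty, or empty if $u$ is the root. For each selected edge at $h(C_u\cup B)$ there is a child $v$ with $B_v=B$ and $U_v=\emptyset$. For a $\otimes$-edge, let $\hat M_v$ be the trace at its target. For an action edge, let $\hat M_v$ be a maximal trace that contains its event, and put a copy of that event in $W_v$.

In both cases, complete $W_v$ with copies of the events of $\hat M_v$ still needed for (b). Let $g_v$ send each copy to its original. Equation (a) defines $h$ on the configurations created at $v$. For $Y\subseteq U_v$ it follows from (a) at the parent. The bounds on $W_v$ and on the branching hold, and the claim about labels follows from the injections $g_v$.

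Relate each configuration $X$ to $h(X)$. Relate $(C_v,M_v)$ to $(h(C_v),\hat M_v)$ whenever $v$ is not the root and $M_v$ is a maximal trace at $C_v$. The $\otimes$-loops match each other.

*Forth.* Action edges are matched by (∗) and (a). Let $T$ be a maximal trace at $X$, and take $v$ as in (∗). The root has a child, so we may assume that $v$ is not the root. Follow continuations along the events of $X\setminus C_v$. This leads to a node $v'$ with $C_{v'}=X$ and $T\subseteq M_{v'}$. Maximality gives $T=M_{v'}$, so the edge to $(X,T)$ is matched.

*Back.* Selected action edges at pairs are matched by (b). Every configuration $X$ has a witness node $v$ for each selected edge at $h(X)$. This settles action edges. For a $\otimes$-edge we must check that $M_v=W_v$ is maximal at $X$.

If $\hat M_v=\emptyset$, then $h(X)$ is a deadlock. By the forth property for action edges, so is $X$.

Otherwise $W_v\ne\emptyset$ by (b). An event outside $W_v$ that is concurrent with an event of $W_v$ must have been created at a proper descendant of $v$, because $U_v=\emptyset$. It therefore has a cause in $W_v$, and is not enabled at $X$. ∎

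### 4.2 Decidability

**Theorem 4.3 (The conflict duality).**

1. *Satisfiability of $\mathcal L^\otimes_\mu$ over $\mathsf{NAC}$ is decidable.*
2. *Satisfiability of $\mathcal L^\otimes$ over $\mathsf{ALL}$ is decidable, and every satisfiable formula has a finite model.*

*Proof.* (1) Consider the cube trees with branching at most $|\Sigma|+r2^{|\Sigma|}$ in which no $M_v$ repeats a label. Their systems lie in $\mathsf{NAC}$, since any two concurrent events belong to a common $M_v$. By Lemma 4.2, $\phi$ is satisfiable over $\mathsf{NAC}$ exactly when it holds in one of them.

Identify the events of each $M_v$ with their labels. Such a tree is then a labelling, by triples $(B_v,U_v,W_v)$ of subsets of $\Sigma$, of a prefix-closed part of a fixed finitely branching tree. Being a legal labelling is definable in monadic second-order logic (MSO). We show that the graph of the system is definable too.

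A pair $(v,Y)$ with $Y\subseteq M_v$ names the configuration $C_v\cup Y$. Let $\approx$ be the equivalence generated by
$$(v,Y)\approx(u,B_v\cup Y)\qquad\text{for }u\text{ the parent of }v\text{ and }Y\subseteq U_v.$$
Applying this rule upwards leads to the unique node at which the configuration was created. So two pairs name the same configuration exactly when they are $\approx$-equivalent.

By (∗), every trace at every configuration is named by a triple $(v,Y,T)$, where $Y,T\subseteq M_v$ are disjoint. Two triples $(v,Y,T)$ and $(v',Y',T')$ name the same object exactly when
$$(v,Y)\approx(v',Y')\quad\text{and}\quad(v,Y\cup T)\approx(v',Y'\cup T').$$
Again by (∗), a trace is maximal exactly when all its names $(v',Y',T')$ satisfy $Y'\cup T'=M_{v'}$.

There are boundedly many names at each node, and transitive closure is MSO-definable. Thus the edges of the graph, taken between names, are MSO-definable. The graph of names is bisimilar to the graph itself, and the mu-calculus translates into MSO. So the existence of a suitable labelling is expressed by a computable MSO sentence about the full tree. This is decidable by Rabin's theorem [18].

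(2) A fixpoint-free formula of depth $d$ inspects only configurations of size at most $d$ and the traces at them. By (∗), these are unaffected if we delete the nodes of depth greater than $d+1$ from the tree of Lemma 4.2. A node of depth $j$ has $|M_v|\le j(r+1)$. So the remaining system has a computably bounded number of events, and exhaustive search decides satisfiability. ∎

## 5 The Limits of Local Reasoning

In this section we prove the negative entries of Theorem 1.1. A *domino system* is a finite set of tiles with a horizontal and a vertical compatibility relation. It is undecidable whether it tiles $\mathbb N^2$, or equivalently all finite squares [3]. It is also undecidable whether it tiles some finite torus [8].

### 5.1 Systems with Little or No Confusion

**Lemma 5.1 (Concurrency spreads).** *In a $\Xi$-system, let $e,f\in\mathfrak X(C)$ be concurrent. Then $C$ and $C+e$ enable the same events with label $\eta(f)$.*

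*Proof.* The event $f$ is enabled at both. Suppose that $g$ has the same label and is enabled at just one of them. Then $f\,\sharp\,g$ and $\eta(e)\ne\eta(g)$, since there is no auto-concurrency.

If $g$ is enabled only at $C$, then $e\,\sharp\,g$. If it is enabled only at $C+e$, then $e\prec g$. Either way $(e,f,g)$ is a confusion with $\eta(e)\neq\eta(f)=\eta(g)$, and this is not deterministic. ∎

We now describe a torus in a way that needs no equality and only one variable of each of three sorts. Indices $s$ are taken modulo $3$.

**Definition 5.2.** A *triangulation* for a domino system consists of disjoint finite non-empty sets $X_0,X_1,X_2$, a tile for each element, and relations $H_s,V_s\subseteq X_s\times X_{s+1}$ and $D_s\subseteq X_s\times X_{s+2}$. They must satisfy two conditions.

- **(S)** Every element of $X_s$ has an $H_s$-successor and a $V_s$-successor.
- **(U)** Pairs in $H_s$ carry horizontally compatible tiles, and pairs in $V_s$ carry vertically compatible tiles. For all $x\in X_s$, $y\in X_{s+1}$ and $z\in X_{s+2}$,
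$$H_s(x,y)\wedge V_{s+1}(y,z)\to D_s(x,z),\qquad V_s(x,y)\wedge D_s(x,z)\to H_{s+1}(y,z).$$

**Lemma 5.3.** *A domino system has a triangulation if and only if it tiles a torus.*

*Proof.* Given a tiled torus, repeat it so that both sides are multiples of $3$. Let $X_s$ consist of the positions $(i,j)$ with $i+j\equiv s$. Let $H$, $V$ and $D$ be the translations by $(1,0)$, $(0,1)$ and $(1,1)$.

Conversely, choose a $V$-successor $v(x)$ of each $x$. If $H(x,y)$ holds, then (U) gives $D(x,v(y))$ and then $H(v(x),v(y))$. By (S) and finiteness there is a closed $H$-walk $w$. The sequence $w,v(w),v^2(w),\dots$ consists of closed $H$-walks of one length, so it repeats. One period of it tiles a torus. ∎

Take labels $K=\{a_0,a_1,a_2\}$. Take propositions $H_s$, $V_s$, $D_s$, and $t_s$ for each tile $t$. The *sorts* of a proposition are the indices of the sets in which its arguments lie. Let $\mathsf{Univ}$ be the conjunction of two formulae:

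- the statement that, after at most two $K$-steps, each proposition is unchanged by every $a_s$ for which $s$ is not one of its sorts;
- $[a_0][a_1][a_2]\beta$, where $\beta$ is (U) with its arguments erased, together with "exactly one tile of each sort".

Suppose that a system satisfies $\mathsf{Univ}$. Let each $X_s$ be a non-empty set of minimal $a_s$-events, such that every triple in $X_0\times X_1\times X_2$ forms a configuration. Declare a proposition true of a tuple if it holds at the configuration formed by that tuple. By the first conjunct, this value does not change when the tuple is completed to a triple. By the second, each element has a unique tile and (U) holds.

**Theorem 5.4 (Undecidability without confusion).** *Let $\mathsf{FC}\subseteq\mathcal C\subseteq\Xi$. For both $\mathcal L^c$ and $\mathcal L^\otimes$, satisfiability over $\mathcal C$ is undecidable, already at modal depth four. Their sets of formulae valid over $\mathcal C$ are not recursively enumerable.*

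*Proof.* Let $\mathsf{Co}$ be $\bigwedge_s\langle a_s\rangle\langle a_{s+1}\rangle_{nc}\mathrm{tt}$ for $\mathcal L^c$, and $\langle\otimes\rangle\bigwedge_s\langle a_s\rangle\mathrm{tt}$ for $\mathcal L^\otimes$. Consider
$$\mathsf{Co}\wedge\mathsf{Univ}\wedge\bigwedge_s[a_s]\bigl(\langle a_{s+1}\rangle H_s\wedge\langle a_{s+1}\rangle V_s\bigr).$$

Given a triangulation, form the join system with cells $X_s$, labelled $a_s$. For each proposition $p$ and each tuple of which it is true, add a $p$-event caused by that tuple. Two different tuples for $p$ differ within some cell, so there is no auto-concurrency. This system lies in $\mathsf{FC}$ and satisfies the formula.

Conversely, take a model in $\Xi$. Let $X_s$ be the finite set of initially enabled $a_s$-events. By $\mathsf{Co}$, any two of these sets contain a concurrent pair. Two applications of Lemma 5.1 show that all pairs from different sets are concurrent. Hence all triples are configurations, and (U) holds.

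By the same lemma, the $a_{s+1}$-events enabled after $x\in X_s$ are exactly those of $X_{s+1}$. So the last conjunct gives (S).

By Lemma 5.3, the formula is satisfiable over $\mathcal C$ exactly when the domino system tiles a torus. That problem is recursively enumerable and undecidable, so its complement is not recursively enumerable. ∎

Apart from $\mathsf{Co}$, the formula is plain Hennessy–Milner logic. A single occurrence of $\langle\otimes\rangle$ is therefore enough for undecidability.

### 5.2 Auto-Concurrency and Fixpoints

With auto-concurrency, one maximal trace can hold a whole triangulation.

**Theorem 5.5 (Both dualities with auto-concurrency).** *Satisfiability of $\mathbb L$ over $\mathsf{ALL}$ is undecidable.*

*Proof.* Consider
$$\Bigl(\langle\otimes\rangle\bigwedge_s\langle a_s\rangle\mathrm{tt}\Bigr)\wedge\mathsf{Univ}\wedge\bigwedge_s[a_s][\otimes]\bigl(\langle a_{s+1}\rangle_{nc}H_s\wedge\langle a_{s+1}\rangle_{nc}V_s\bigr).$$

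Given a triangulation, take the join system of the previous proof and erase all conflicts. The only maximal trace at each $C$ is then $\mathfrak X(C)$, and the formula holds.

Conversely, take a model, and let $M$ be a maximal trace that witnesses the first conjunct. Let $X_s$ be its set of $a_s$-events. Then (U) holds.

For $x\in X_s$, extend $M\setminus\{x\}$ to a maximal trace at $\{x\}$. The last conjunct finds in that trace an $a_{s+1}$-event $y$, concurrent with $x$, such that $H_s$ holds at $\{x,y\}$. This event is initially enabled and is in conflict with no event of $M$. So $y\in M$ by maximality. The same applies to $V_s$, which gives (S). ∎

The two remaining cases use fixpoints. The first is a standard grid argument, in the manner of [13, 16]. In the second, the formula forces traces to grow without bound.

**Theorem 5.6 (Fixpoints).** *Satisfiability is undecidable for $\mathcal L^c_\mu$ over $\mathsf{NAC}$ and over $\mathsf{ALL}$, and for $\mathcal L^\otimes_\mu$ over $\mathsf{ALL}$.*

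*Proof.* Use the tiles as propositions. Let $\mathsf{Tile}$ say that exactly one tile holds, that it is horizontally compatible with the tile after every $a$-step, and that it is vertically compatible with the tile after every $b$-step. Write $\mathsf{AG}_K\psi$ for $\nu Z.(\psi\wedge[K]Z)$.

For $\mathcal L^c_\mu$, take
$$\mathsf{AG}_{\{a,b\}}\bigl(\mathsf{Tile}\wedge\langle a\rangle\mathrm{tt}\wedge\langle b\rangle\mathrm{tt}\wedge[a][b]_c\mathrm{ff}\bigr).$$
A tiling of $\mathbb N^2$ gives a model in $\mathsf{NAC}$: take two concurrent infinite chains, labelled $a$ and $b$, and attach probes for the tiles.

Conversely, for each $n$ a model has a run $e_1\cdots e_nf_1\cdots f_n$ labelled $a^nb^n$. By the last conjunct, an $a$-step followed by a $b$-step can always be exchanged. So all the sets $\{e_1,\dots,e_i,f_1,\dots,f_j\}$ are configurations, and they tile a square of side $n$.

For $\mathcal L^\otimes_\mu$, let $K=\{a,b,c\}$, let $p$ be a new proposition, and take
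$$\mathsf{AG}_K\Bigl(\mathsf{Tile}\wedge\langle c\rangle\mathrm{tt}\wedge[c]\neg p\wedge[\otimes]\bigl(\langle K\rangle\mathrm{tt}\to\langle a\rangle p\wedge\langle b\rangle p\wedge\langle c\rangle\mathrm{tt}\bigr)\Bigr).$$

Given a tiling of $\mathbb N^2$, start with an infinite chain of $c$-events. Add an infinite $a$-chain and an infinite $b$-chain initially, and another such pair above each $c$-event, with no conflicts. Attach probes so that the tile is the one at (number of $a$-events, number of $b$-events), and so that $p$ holds where no $c$-event is maximal.

At a configuration of $K$-events, a maximal trace is either a single probe or the set of all enabled $K$-events. The next event of the newest $a$-chain leads to $p$, and so does that of the newest $b$-chain. So this image-finite system is a model.

Conversely, in a model let $C$ be a configuration of $K$-events, and let $M$ be a maximal trace at $C$ that contains a $K$-event. Such a pair exists with $C=\emptyset$. Then $M$ contains an $a$-event, a $b$-event and a $c$-event $e$.

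Extend $M\setminus\{e\}$ to a maximal trace $M'$ at $C+e$. It contains an $a$-event $f$ such that $p$ holds at $C+e+f$. If $f$ belonged to $M$, this would contradict $[c]\neg p$ at $C+f$. So $M'$ has more $a$-events than $M$, and likewise more $b$-events.

Repeating this gives traces with arbitrarily many events of both labels. Executing the first $i$ of the $a$-events and the first $j$ of the $b$-events of such a trace, in fixed enumerations, tiles arbitrarily large squares. ∎

*Proof of Theorem 1.1.* The first row follows from Theorem 5.4. The positive entries, with their finite models, follow from Theorems 3.5, 3.6, 3.7 and 4.3. The other entries follow from Theorems 5.5 and 5.6. ∎

### 5.3 Local and Global Causality

Join systems also settle a point about equivalences. The 'full logical definability' theorem of [10, Section 3] states that $\mathcal L^c_\mu$ characterises history-preserving bisimilarity (hpb) on $\Xi$-systems. That section also conjectures the same for $\mathcal L^\otimes_\mu$ and for $\mathbb L_\mu$ on free-choice systems without auto-concurrency. All three statements fail. Our earlier proofs use none of them.

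**Proposition 5.7.** *There are two systems in $\mathsf{FC}$ that satisfy the same closed $\mathbb L_\mu$ formulae, although no maximal configuration of one is isomorphic to a maximal configuration of the other. In particular, they are not history-preserving bisimilar.*

*Proof.* For $r\in\{0,1\}$, let $\mathcal N_r$ be the join system with a cell $\{x_0,x_1\}$ labelled $a$, a cell $\{y_0,y_1\}$ labelled $b$, and one further event for each cause set below.

| Label | Cause sets |
|---|---|
| $a'$ | $\{x_0\}$, $\{x_1,y_0\}$, $\{x_1,y_1\}$ |
| $b'$ | $\{y_0\}$, $\{x_0,y_1\}$, $\{x_1,y_1\}$ |
| $z$ | $\{x_i,y_j\}$ with $i+j\equiv r\pmod 2$ |

Equally labelled events are in conflict, so $\mathcal N_r\in\mathsf{FC}$.

Consider the maximal configuration that contains $x_i$ and $y_j$. We have $i=1$ exactly when its $b$-event precedes its $a'$-event, and $j=1$ exactly when its $a$-event precedes its $b'$-event. It contains a $z$-event exactly when $i+j\equiv r$. So its labelled order determines $r$. A history-preserving bisimulation would have to match it with an isomorphic maximal configuration of the other system, which is impossible.

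It remains to show that the initial processes are bisimilar. The two systems have the same initial events and the same initial maximal traces, so match these identically. By symmetry, suppose that the first event is $x_i$. The events that can still occur are:

- the conflicting events $y_0$ and $y_1$, with one $b'$-event above each;
- one isolated $a'$-event if $i=0$, or one $a'$-event above each $y_j$ if $i=1$;
- one $z$-event, above the $y_j$ with $j\equiv r-i$.

Exchanging $y_0$ and $y_1$ therefore induces an isomorphism between the futures of $\{x_i\}$ in $\mathcal N_0$ and $\mathcal N_1$. Among the events enabled at $\{x_i\}$, only the isolated $a'$-event depends on $x_i$, and the isomorphism respects this. All later causal tests compare two events of the future. So the processes reached are bisimilar. ∎

The trace history-preserving bisimilarity of [10] is defined as a refinement of hpb. Hence the same example separates it from $\mathbb L_\mu$-equivalence.

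## 6 Discussion and Related Work

**Logics for concurrency.** The closest earlier study is that of Lodaya, Parikh, Ramanujam and Thiagarajan [13]. Their temporal logic of concurrent steps is decidable and is related to event structures and net systems. It becomes undecidable on deterministic structures. So it was known that restricting the models can destroy decidability. Their logic has no causal modalities, maximal steps or general fixpoints. Theorem 5.4 needs no temporal operator and holds on finite acyclic nets. Penczek [16] gives further undecidability results for temporal logics on trace systems.

Logics for hereditary history-preserving bisimilarity are developed in [2, 14, 17]. We know of no earlier satisfiability procedure or finite model theorem for them. Baldan and Crafa [2] observe that, on unrestricted systems, the equivalence induced by Gutierrez's related logic SFL is incomparable with hpb. The point of Proposition 5.7 is that its systems are free-choice and have no auto-concurrency.

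**Guarded logics.** The elimination of mosaics and the reduction from alternating exponential space follow the pattern established for the guarded fragment [1, 7]. Theorem 3.3 combines two ideas from that area. Random models go back to Gurevich and Shelah [9], and were applied to the guarded fragment by Fiuk [6]. Destroying unwanted cliques by pigeonhole numberings is due to Hodkinson and Otto [12]. What we add is a version of both that respects causal order and hereditary binary conflict.

**Products.** Three-dimensional products of modal logics are undecidable [11]. Theorem 5.4 is in that spirit, although our reduction is direct. The link is Lemma 5.1, which shows that the condition defining $\Xi$-systems forces a product.

## 7 Concluding Remarks

We have determined where satisfiability is decidable for $\mathbb L_\mu$, $\mathcal L^c_\mu$, $\mathcal L^\otimes_\mu$ and their fixpoint-free fragments, over $\mathsf{ALL}$, over $\mathsf{NAC}$, and over every class between $\mathsf{FC}$ and $\Xi$. The most favourable of these classes forbids auto-concurrency and allows confusion. In that class the two dualities behave differently: fixpoints can be added to the conflict duality without losing decidability, but not to the causal one.

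Two questions are left open. We have not determined the exact complexity of the three decidable cases that use only the conflict duality. We have also not determined whether every $\mathcal L^\otimes_\mu$ formula that is satisfiable over $\mathsf{NAC}$ holds in some finite safe net.

## References

1. H. Andréka, J. van Benthem, and I. Németi. Modal languages and bounded fragments of predicate logic. *J. Philos. Logic*, 27(3), 1998.
2. P. Baldan and S. Crafa. A logic for true concurrency. *J. ACM*, 61(4), 2014.
3. R. Berger. The undecidability of the domino problem. *Mem. Amer. Math. Soc.*, 66, 1966.
4. A. K. Chandra, D. Kozen, and L. J. Stockmeyer. Alternation. *J. ACM*, 28(1), 1981.
5. E. A. Emerson and C. S. Jutla. Tree automata, mu-calculus and determinacy. In *FOCS*, 1991.
6. O. Fiuk. Random models and the guarded fragment. arXiv:2601.05247, 2026.
7. E. Grädel. On the restraining power of guards. *J. Symb. Log.*, 64(4), 1999.
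8. Y. Gurevich and I. O. Koryakov. Remarks on Berger's paper on the domino problem. *Siberian Math. J.*, 13, 1972.
9. Y. Gurevich and S. Shelah. Random models and the Gödel case of the decision problem. *J. Symb. Log.*, 48(4), 1983.
10. J. Gutierrez. Logics and games for true concurrency. arXiv:1011.1172, 2010.
11. R. Hirsch, I. Hodkinson, and A. Kurucz. On modal logics between K×K×K and S5×S5×S5. *J. Symb. Log.*, 67(1), 2002.
12. I. Hodkinson and M. Otto. Finite conformal hypergraph covers and Gaifman cliques in finite structures. *Bull. Symb. Log.*, 9(3), 2003.
13. K. Lodaya, R. Parikh, R. Ramanujam, and P. S. Thiagarajan. A logical study of distributed transition systems. *Inf. Comput.*, 119(1), 1995.
14. M. Nielsen and C. Clausen. Games and logics for a noninterleaving bisimulation. *Nord. J. Comput.*, 2(2), 1995.
15. M. Nielsen, G. D. Plotkin, and G. Winskel. Petri nets, event structures and domains, Part I. *Theor. Comput. Sci.*, 13, 1981.
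16. W. Penczek. On undecidability of propositional temporal logics on trace systems. *Inf. Process. Lett.*, 43(3), 1992.
17. I. Phillips and I. Ulidowski. A logic with reverse modalities for history-preserving bisimulations. arXiv:1108.4470, 2011. Journal version: Event identifier logic, *Math. Struct. Comput. Sci.*, 24(2), 2014.
18. M. O. Rabin. Decidability of second-order theories and automata on infinite trees. *Trans. Amer. Math. Soc.*, 141, 1969.
19. C. Stirling. Local model checking games. In *CONCUR*, LNCS 962, 1995.
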